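\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\E}[1]{\mathrm{E}[ #1 ]}
\newcommand{\PP}[1]{\mathrm{P}\{ #1 \}}
\newcommand{\eps}{\varepsilon}
\newcommand{\JF}{J^{\mathrm F}}
\newcommand{\JL}{J^{\mathrm L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{Optimal Server Constellations for Size-Aware\\ Dispatching under a Capacity Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed service capacity is divided among parallel servers, and jobs of known size, arriving in a Poisson stream, are dispatched to them immediately. Hyyti\"a, Aalto and Penttinen asked which division minimizes the mean slowdown. We study this question at load $1-\eps\ge1/2$, with rates that may depend on the load, and optimize over all stationary dispatching policies. For a job size $X$ with finite $\E{X^2}$ and $\E{1/X}$, we prove the following.
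1) The optimal mean slowdown with at most $m$ FIFO servers is given by an explicit formula, up to factors that depend only on the size distribution.
2) For power-law tails of index $\alpha>2$ and fixed $m$, we find the exact asymptotics of this optimum as $\eps\to0$, and the rates that every asymptotically optimal system must have.
3) When $m$ is free, the optimum is within a constant factor of the best preemptive schedule on the undivided capacity if $\alpha>3$, and has order $\ln(1/\eps)$ if $2<\alpha<3$. In both cases, $\Theta(\ln\ln(1/\eps))$ servers are necessary and sufficient to reach the optimal order.
The third result also holds for preemptive LIFO servers if the sizes are bounded away from zero.
\end{abstract}

\section{Introduction}

Service capacity is often cut into fixed pieces: a computer into virtual machines, a link into channels, a work force into teams. Each piece acts as a server with its own queue and a simple discipline, such as first-in-first-out (FIFO) or preemptive last-in-first-out (LIFO). The designer then chooses (i) the \emph{constellation}, i.e., the number of servers and their rates, and (ii) the \emph{dispatching policy}, which binds each arriving job to one server. Most of the theory takes the first choice as given.

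Hyyti\"a, Aalto and Penttinen \cite{hap} studied the second choice for the \emph{slowdown}, the sojourn time of a job divided by its size. They also simulated three LIFO constellations of equal total capacity. As the load grew, the winner changed from one server to two, and then to three. This led them to ask which constellation is optimal for a given capacity budget. The main obstacle is the lower bound. It must cover all rates and all state-dependent policies, although no explicit optimal policy is known even for two given servers.

We first answer the question for FIFO servers up to constant factors. Let the load be $1-\eps\ge1/2$, and let the job size $X$ have finite $\E{X^2}$ and $\E{1/X}$. Theorem~\ref{thm:general} shows that the optimal mean slowdown with at most $m$ servers has the order of
\[
\min_{\substack{1=s_0>\dots>s_k=\eps\\ k\le m}}\;\sum_{i=1}^k h(s_{i-1})\,\frac{1+\ln(s_i/\eps)}{s_i},
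\]
uniformly in $m$ and $\eps$. Here $h(s)$ is the holding cost per unit of work among the largest jobs that together bring a fraction $s$ of the load. The optimal order is attained by a policy that keeps at most $m-1$ counters and never inspects a queue.

We then consider power-law tails of index $\alpha>2$ and let $\eps\to0$. Put $\ell=\ln(1/\eps)$, $\theta=2/(\alpha-1)$ and $\sigma_i=\sum_{j=0}^{i-1}\theta^j$. For fixed $m$, Theorem~\ref{thm:exact} determines the optimal FIFO slowdown and the optimal rates, leading constants included. The $i$th fastest server must have a rate of order $(\eps\ell)^{\sigma_{i-1}/\sigma_m}$. Thus no two servers are of comparable speed, and each added server lowers the exponent of the slowdown.

Finally, we let the number of servers vary (Theorems~\ref{thm:free} and~\ref{thm:lifo}). The benchmark is the undivided server under the shortest-processing-time-product (SPTP) discipline, which no constellation can beat. Among the above tails, FIFO constellations come within a constant factor of it exactly when $\alpha>3$. For $\alpha\ne3$ and sizes bounded away from zero, LIFO constellations have the same optimal order as FIFO ones. Table~\ref{tbl:orders} collects these results. Theorems~\ref{thm:general}--\ref{thm:free} are proved for general size-dependent holding costs, so they cover the mean sojourn time as well.

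\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & $2<\alpha<3$ & $\alpha=3$ & $\alpha>3$\\
\hline
FIFO, fixed rates & \multicolumn{3}{c|}{$1/\eps$}\\
FIFO, fixed $m$, best rates & \multicolumn{3}{c|}{$\ell\,(\eps\ell)^{-1/\sigma_m}$}\\
\hline
FIFO, free $m$ & $\ell$ & $\ell^2$ & $\eps^{\theta-1}$\\
\quad servers needed & $\ln\ell$ & $\ell$ & $\ln\ell$\\
LIFO, free $m$ & $\ell$ & open & $\eps^{\theta-1}$\\
\quad servers needed & $\ln\ell$ & open & $\ln\ell$\\
\hline
SPTP, undivided & $1$ & $\ell$ & $\eps^{\theta-1}$\\
\hline
\end{tabular}
\medskip
\caption{Order of the optimal mean slowdown as $\eps\to0$. The LIFO rows assume sizes bounded away from zero.}
\label{tbl:orders}
\end{table}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:policy} constructs the policy. These are combined in Section~\ref{sec:fifo}. LIFO is treated in Section~\ref{sec:lifo}, and examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} lists what remains open.

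\subsection{Related Work}

The comparison of one fast server with several identical slow ones is classical \cite{stidham,scheller-wolf}. Hassin and Ravner \cite{hassin} divide a budget unequally among infinitely many exponential servers. In their model sizes are not observed, and a job takes the fastest idle server.

For a given constellation, size-interval task assignment (SITA) separates short jobs from long ones by fixed thresholds \cite{sita,feng,bachmat}. Wang and Down \cite{wang} add flexible jobs that may join either of two adjacent servers.

The closest work is by Xie, Grosof and Scully \cite{card}. For a fixed number of identical FIFO servers, they prove that the optimal mean sojourn time is asymptotic to an explicit multiple of $1/\eps$. Their CARD policy uses a band of medium jobs to keep all queues but one short. We borrow the medium band, and Lemma~\ref{lem:server} adapts their quadratic lower bound. The new ingredients are lower bounds that hold uniformly over constellations, and a matching policy with many scales.

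Work counters at the dispatcher were used in \cite{guardrails}, and logarithmic safety stocks are familiar from heavy-traffic control \cite{bell}. Chen and Dong \cite{chen} show that a single server with two priority classes can improve on the $1/\eps$ scaling by shrinking the lower class. There, capacity unused by one class passes to the other. In a constellation it is lost, and this causes the logarithm in our formula.

SPTP is due to Yang and de Veciana \cite{yang}. Its optimality in the M/G/1 queue was proved in \cite{hap} for sizes of finite support; see \cite{gittins} for the general case. For the sojourn time, the heavy-traffic behavior of the optimal single server is given in \cite{lin}.

\section{Capacity Budget and Slowdown}
\label{sec:model}

Jobs arrive in a Poisson process of rate $\lambda=1-\eps$, where $0<\eps\le1/2$. Their sizes are i.i.d.\ copies of $X>0$, with $\E{X}=1$. A \emph{constellation} consists of servers with rates $\nu_1\ge\dots\ge\nu_m>0$ that sum to one. We write
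\[
t_i\triangleq\nu_{i+1}+\dots+\nu_m,
\]
so that $t_0=1$ and $t_m=0$. The \emph{backlog} $U_j$ is the unfinished work at server $j$.

A job of size $x$ incurs cost at rate $c(x)>0$ during its sojourn time $T$, where $c$ is nonincreasing. The objective is
\[
J\triangleq\E{c(X)\,T}.
\]
This is the mean slowdown of \cite{hap} for $c(x)=1/x$, and the mean sojourn time for $c(x)=1$. We assume that $\E{c(X)}<\infty$ and, except in Section~\ref{sec:infinite}, that
\[
M\triangleq\E{X^2}<\infty.
\]

A dispatching policy may use the size of the new job, the whole past, and randomization. We consider policies in a \emph{stationary regime}: arrivals, decisions and queue contents are jointly stationary, future arrivals are independent of the past, each queue holds finitely many jobs, and every job departs. We freely use Little's formula, rate conservation, and the fact that Poisson arrivals see time averages \cite{baccelli,miyazawa}. In particular, the total rate $I$ of the idle servers has mean $\eps$.

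Let $\JF_m$ and $\JL_m$ be the infima of $J$ over all policies and all constellations of at most $m$ FIFO or preemptive LIFO servers, respectively. Let $\JF_\infty$ and $\JL_\infty$ be their infima over $m$. Finally, $J^*$ is the optimal cost of one unit-rate server that may share its capacity arbitrarily. Such a server can imitate any constellation, so $J^*$ is a lower bound for all these quantities.

The letter $C$ denotes positive constants that depend only on $c$ and the law of $X$, while $C_\delta$ may also depend on $\delta$. We write $f\asymp g$ if $g/C\le f\le Cg$, and $f\sim g$ if $f/g\to1$. Throughout, $\ell\triangleq\ln(1/\eps)$.

\subsection{Ranks}

It is convenient to label a job by the share of the load due to larger jobs. For $0<u<1$, let
\[
y(u)\triangleq\inf\{x:\E{X;X>x}\le u\}.
\]
We may generate the sizes as $X=y(R)$, where the \emph{rank} $R$ has density $1/y(u)$ on $(0,1)$. At an atom of $X$, the dispatcher draws the rank at random. Large jobs have small ranks, and the jobs of rank at most $s$ bring load $\lambda s$. Also, $\int_0^1y(u)\,du=M$, and hence $y(s)\le M/s$.

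The cost per unit of work, $\varphi(u)\triangleq c(y(u))/y(u)$, is nondecreasing. Define
\[
\Phi(s)\triangleq\int_0^s\varphi(u)\,du=\E{c(X);R\le s},\qquad h(s)\triangleq\frac{\Phi(s)}{s}.
\]
Then $\Phi$ is convex, and $h$ is positive, continuous and nondecreasing, with $h\le\varphi$. For any event $\mathcal A$ concerning a typical job,
\begin{equation}\label{eq:rearrange}
\E{c(X);\mathcal A}\ge\Phi(\E{X;\mathcal A}).
\end{equation}
Indeed, with $p(u)=\PP{\mathcal A\mid R=u}\in[0,1]$, this reads $\int\varphi p\ge\Phi(\int p)$, which holds because $\varphi$ is nondecreasing.

We say that $X$ has a \emph{power tail of index $\alpha$} if $\PP{X>x}\sim(x_0/x)^{\alpha}$ as $x\to\infty$. In that case $\E{X;X>x}\sim\alpha x_0^\alpha x^{1-\alpha}/(\alpha-1)$, and so
\begin{equation}\label{eq:power}
h(s)\sim Hs^\theta\qquad(s\to0).
\end{equation}
Here $\theta=2/(\alpha-1)$ for the slowdown, $\theta=1/(\alpha-1)$ for the sojourn time, and
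$H=(1+\theta)^{-1}\bigl((\alpha-1)/(\alpha x_0^\alpha)\bigr)^\theta$.

\subsection{Chains}

For $\eps\le s\le1$, let
\[
L(s)\triangleq\frac{1+\ln(s/\eps)}{s}.
\]
This function is decreasing. For $\eps\le s'\le s$ and $r=s/s'$,
\begin{equation}\label{eq:L}
\frac1r\le\frac{L(s)}{L(s')}\le\frac{1+\ln r}{r},
\end{equation}
and the right side is below $0.6$ when $r\ge4$.

\begin{defn}[Chain]
A \emph{chain of length $k$} is a sequence $1=s_0>s_1>\dots>s_k=\eps$. Its \emph{value} is $\sum_{i=1}^kh(s_{i-1})L(s_i)$. The infimum of the values of chains of length at most $m$ is denoted by $\Psi_m$.
\end{defn}

Informally, $s_i$ is the capacity behind server $i$. That capacity is all that can be used to steer the backlog of server $i$. To idle only a fraction $\eps$ of the total capacity, the server must then hold a backlog of order $L(s_i)$. Each unit of this backlog costs about $h(s_{i-1})$.

\section{Lower Bounds}
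\label{sec:lower}

In this section the constellation and the policy are arbitrary.

\subsection{Backlog}

For $\eta>0$, define
\begin{align*}
\chi(\eta)&\triangleq\E{e^{-\eta X}-1+\eta X}/\eta,\\
\psi(\eta)&\triangleq\eps+\lambda\chi(\eta)=1-\lambda\,\E{1-e^{-\eta X}}/\eta.
\end{align*}
Since $(e^{-z}-1+z)/z^2$ decreases from $1/2$, the ratio $\chi(\eta)/\eta$ increases to $M/2$ as $\eta\downarrow0$. With $b\triangleq\chi(1)/20<1/20$, it follows that
\begin{equation}\label{eq:psi}
\psi(s/b)\ge10s\qquad(0<s\le b).
\end{equation}

\begin{lemma}\label{lem:exp}
Let $Z\ge0$ be a stationary process determined by the past. Suppose that it rises by at most the job size at each arrival, and falls at a rate in $[0,1]$ between arrivals. Suppose also that this rate is at least $1-s-I'$ whenever $Z<v$, where $s\ge0$, $v\le\infty$, and $I'\ge0$ is stationary. If $\psi(\eta)>s$, then
\[
e^{-\eta\E{Z}}\le e^{-\eta v}+\frac{\E{I'}}{\psi(\eta)-s}.
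\]
\end{lemma}
\begin{proof}
Let $g(z)=(e^{-\eta z}-e^{-\eta v})^+$ and $f(z)=\int_0^zg$. Since $g(z+x)\le e^{-\eta x}g(z)$, a job of size $x$ raises $f(Z)$ by at most $g(Z)(1-e^{-\eta x})/\eta$. Rate conservation for $f(Z)$ gives
\[
\E{g(Z)(1-s-I')}\le(1-\psi(\eta))\,\E{g(Z)}.
\]
As $g\le1$, we get $(\psi(\eta)-s)\,\E{g(Z)}\le\E{I'}$. Now use $e^{-\eta z}\le e^{-\eta v}+g(z)$ and Jensen's inequality.
\end{proof}

Let $S_i\triangleq\E{U_1+\dots+U_i}$. The lemma with $s=t_i$, $v=\infty$ and $I'=I$ gives
\begin{equation}\label{eq:S}
S_i\ge\frac1\eta\ln\frac{\psi(\eta)-t_i}{\eps}\qquad\text{if }\psi(\eta)>t_i.
\end{equation}
For $i=m$ and $\eta\downarrow0$, this is the usual bound $S_m\ge\lambda M/(2\eps)$.

\subsection{FIFO Servers Together}

To obtain a bound that is uniform in $m$, we group the work by the time it must wait, and not by server. Let
\[
a(u)\triangleq\E{X;T>u}.
\]
By \eqref{eq:rearrange},
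\begin{equation}\label{eq:Ja}
J=\int_0^\infty\E{c(X);T>u}\,du\ge\int_0^\infty\Phi(a(u))\,du.
\end{equation}

\begin{lemma}\label{lem:horizon}
Consider FIFO servers, and let $\eps\le s\le b$. Suppose that every set of servers with total rate above $s$ has total rate at least $\kappa>0$. Then, for $\tau=2bL(s)/\kappa$,
\[
\int_0^\tau a(u)\,du\ge bL(s).
\]
\end{lemma}
\begin{proof}
Let $Z=\sum_j\min(U_j,\nu_j\tau)$, and let $A$ be the total rate of the servers with $U_j>\nu_j\tau$. Between arrivals, $Z$ falls at rate $1-A-I$. If $Z<\kappa\tau$, then $A<\kappa$, and hence $A\le s$. Lemma~\ref{lem:exp} with $v=\kappa\tau$ and $\eta=s/b$, together with \eqref{eq:psi}, gives
\[
e^{-s\E{Z}/b}\le\Bigl(\frac{\eps}{es}\Bigr)^2+\frac{\eps}{9s}\le\frac{\eps}{es}.
\]
Thus $\E{Z}\ge bL(s)$.

Under FIFO, $Z$ is the part of the present work that will be done within time $\tau$. Each piece of a job is therefore counted in $Z$ for a time of at most $\min(T,\tau)$. Little's formula yields
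$\E{Z}\le\lambda\,\E{X\min(T,\tau)}\le\int_0^\tau a(u)\,du$.
\end{proof}

\begin{prop}\label{prop:lower}
For all $m$ and $\eps$, we have $\Psi_m\le C\JF_m$.
\end{prop}
\begin{proof}
If $\eps>b$, it suffices to note that $J\ge\E{Xc(X)}$ and $\Psi_m\le h(1)/b$. So let $\eps\le b$.

For $0<s<1$, find $i$ with $t_i\le s<t_{i-1}$, and put $t^+(s)=t_{i-1}$. A set of servers with total rate above $s$ contains one of the first $i$ servers. Its total rate is thus at least
\[
\max(t_i,\nu_i)\ge t^+(s)/2.
\]

Starting from $\eps$, iterate the map $s\mapsto4t^+(s)$, and keep the points not exceeding $b$. They have distinct values of $t^+$, so there are $k\le m$ of them. Label them $s_1>\dots>s_k=\eps$, and in this proof put $s_0=b$. Then $t^+(s_i)\ge s_{i-1}/4$ for $i\ge1$, and $s_{i-1}\ge4s_i$ for $i\ge2$. Lemma~\ref{lem:horizon} with $\kappa=s_{i-1}/8$ gives
\[
\int_0^{\tau_i}a(u)\,du\ge bL(s_i),\qquad\tau_i=\frac{16bL(s_i)}{s_{i-1}}.
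\]
Set $\tau_0=0$ and $a_i=s_{i-1}/40$. By \eqref{eq:L}, we have $\tau_{i-1}\le0.6\tau_i$, and
\[
\sum_{j\le i}a_j(\tau_j-\tau_{j-1})\le0.4b\sum_{j\le i}L(s_j)\le bL(s_i).
\]
Hence the numbers $d_i=\int_{\tau_{i-1}}^{\tau_i}(a(u)-a_i)\,du$ have nonnegative partial sums. The sequence $\varphi(a_i)$ is positive and nonincreasing, so summation by parts gives $\sum_i\varphi(a_i)d_i\ge0$. By \eqref{eq:Ja} and convexity,
\begin{align*}
J&\ge\sum_i\bigl((\tau_i-\tau_{i-1})\Phi(a_i)+\varphi(a_i)d_i\bigr)\\
&\ge0.16\,b\sum_ih(s_{i-1}/40)\,L(s_i).
\end{align*}

Now form the chain $s'_0=1$, $s'_i=\max(s_i/40,\eps)$, stopped when it reaches $\eps$. By \eqref{eq:L}, $L(s'_i)\le40L(s_i)$. In its terms with $i\ge2$ we have $s'_{i-1}=s_{i-1}/40$, and in the first term $h(1)\le Ch(b/40)$. Its value is therefore at most $CJ$.
\end{proof}

\subsection{One FIFO Server}

For exact constants we need a second estimate.

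\begin{lemma}\label{lem:server}
Let $0<\delta<1$. A FIFO server with rate $\nu$ and backlog $U$ contributes to $J$ at least
\[
h((1-\delta)\nu)\,\E{U}-\frac{Mh(\nu)}{2\delta\nu}.
\]
\end{lemma}
\begin{proof}
Let $W=\min(U,n)$, and let $\mathcal A$ be the event that an arriving job is sent to this server. Rate conservation for $\int_0^U\min(z,n)\,dz$ gives
\[
\nu\,\E{W}\le\E{XW;\mathcal A}+M/2.
\]
Put $s=(1-\delta)\nu$ and $q=\varphi(s)$. We have
\[
c(X)\ge qX-X(q-\varphi(R))^+.
\]
The subtracted term has mean $qs-\Phi(s)$ and is independent of the backlog seen on arrival. Since $q\ge h(s)$,
\begin{align*}
\E{c(X)W;\mathcal A}&\ge\bigl(\Phi(s)+q(\nu-s)\bigr)\E{W}-qM/2\\
&\ge\nu h(s)\,\E{W}-qM/2.
\end{align*}
On $\mathcal A$ we have $T\ge W/\nu$. Also $q\delta\nu\le\Phi(\nu)$, so $q\le h(\nu)/\delta$. Divide by $\nu$ and let $n\to\infty$.
\end{proof}

Since $S_m\ge\lambda M/(2\eps)$, a FIFO constellation that does not change with the load has cost of order at least $1/\eps$. Splitting the jobs at random in proportion to the rates attains that order.

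\section{Dispatching Policy}
\label{sec:policy}

Fix $0<\delta\le1/2$. Call a chain \emph{$\delta$-separated} if $s_i\le\delta s_{i-1}/2$ for all $i$. Such a chain defines both a constellation and a policy.

\begin{defn}[Cascade]
Given a $\delta$-separated chain of length $k$, put $\zeta_i=\delta\eps2^{i-k}$ for $i<k$, and $\zeta_k=\eps-\sum_{i<k}\zeta_i$. The rates are
\[
\nu_i=\lambda(s_{i-1}-s_i)+\zeta_i\quad(i<k),\qquad\nu_k=\lambda s_{k-1}+\zeta_k.
\]
For each $i<k$, the dispatcher keeps a real-valued counter $Y_i$ and a threshold
\[
r_i=\begin{cases}\delta s_i,&Y_i<0,\\(1+\delta)s_i,&Y_i\ge0.\end{cases}
\]
A job of rank $R$ goes to the first server $i<k$ with $R>r_i$, or to server $k$ if there is none. Its size is added to every counter $Y_i$ with $R>r_i$. Between arrivals, $Y_i$ falls at rate $\lambda(1-s_i)$.
\end{defn}

The rates sum to one, and $\zeta_k\ge(1-\delta)\eps$. Separation ensures that $r_1>r_2>\cdots$ at all times. Thus $Y_i$ records the work sent to the first $i$ servers, less a nominal amount, and its dynamics do not involve the other counters. Server $i$ receives only ranks up to $\bar s_{i-1}$, where $\bar s_0\triangleq1$ and $\bar s_i\triangleq(1+\delta)s_i$.

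\subsection{Counters}

\begin{lemma}\label{lem:counter}
The counters have a jointly stationary version. Let $Y$ be the counter with $s_i=s$, and let
\[
V\ge\delta s\,y(\delta s)+\int_{\delta s}^1y(u)\,du;
\]
for example, $V=M$. Then, for every $\zeta>0$,
\begin{align*}
\mathrm E\sup_{t\ge0}(-Y(-t)-\zeta t)^+&\le\frac Vs\Bigl(\frac{\ln(1+s/\zeta)}{2(1-\delta)}+C_\delta\Bigr),\\
\mathrm E\sup_{t\ge0}(Y(-t)-\zeta t)^+&\le C_\delta\frac Vs\bigl(1+\ln(1+s/\zeta)\bigr).
\end{align*}
In particular, taking $\zeta=s$ gives $\E{|Y(0)|}\le C_\delta V/s$.
\end{lemma}
\begin{proof}
Let $\xi^-$ rise at rate $\lambda(1-s)$ and jump down by the size of each job of rank above $\delta s$. Let $\xi^+$ fall at rate $\lambda(1-s)$ and jump up by the size of each job of rank above $(1+\delta)s$. These L\'evy processes have drifts $-\lambda(1-\delta)s$ and $-\lambda\delta s$, and variances at most $V$ per unit time. Put
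\[
Q^\pm(t)=\sup_{u\le t}\bigl(\xi^\pm(t)-\xi^\pm(u)\bigr).
\]
The counter crosses zero downwards continuously, and upwards by a jump of at most $y(\delta s)$. Looking back to the last crossing, we get
\begin{equation}\label{eq:sandwich}
-Q^-(t)\le Y(t)\le y(\delta s)+Q^+(t).
\end{equation}

For counters started at zero, this proves tightness. From any given initial state, almost surely no arrival finds a counter exactly at zero. A small enough change of the initial state then only translates the path on a bounded time interval. So the vector of counters is a Feller process, and it has an invariant law by the Krylov--Bogolyubov theorem. As the drifts point towards zero, the stationary version has crossings at arbitrarily early times, and it also satisfies \eqref{eq:sandwich}.

Take $\eta=\beta s/V$, with $\beta=2(1-\delta)$ for $\xi^-$ and $\beta=\delta$ for $\xi^+$. In both cases $\E{e^{\eta(\xi(1)-\xi(0))}}\le1$. For $\xi^-$ this follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. For $\xi^+$, whose jumps are at most $1/\eta$, it follows from $e^z\le1+z+z^2$ on $[0,1]$. Time reversal and the supermartingale inequality give $\PP{Q(t)>x}\le e^{-\eta x}$.

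Consider a time window of length $V/s^2$, and suppose that $Q$ exceeds $x+3V/s$ in it. From the first such time to the end of the window, the increment of $\xi$ has conditional mean at least $-V/s$ and variance at most $V^2/s^2$. By Chebyshev's inequality, $Q$ ends above $x$ with conditional probability at least $1/2$. Hence the maximum of $Q$ over the window exceeds $x+3V/s$ with probability at most $2e^{-\eta x}$. Summing over consecutive windows,
\begin{multline*}
\mathrm P\Bigl\{\sup_{t\ge0}(Q(-t)-\zeta t)>x+3V/s\Bigr\}\\
\le\sum_{n\ge0}2e^{-\eta x-n\beta\zeta/s}\le2\Bigl(1+\frac{s}{\beta\zeta}\Bigr)e^{-\eta x}.
\end{multline*}
Since $\int_0^\infty\min(1,Ke^{-\eta x})\,dx=(1+\ln K)/\eta$ for $K\ge1$, the supremum has mean at most
\[
\frac Vs\Bigl(3+\frac{1+\ln(2+2s/(\beta\zeta))}{\beta}\Bigr).
\]
Both claims now follow from \eqref{eq:sandwich} and $y(\delta s)\le V/(\delta s)$.
\end{proof}

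\subsection{Backlogs and Cost}

\begin{prop}\label{prop:upper}
With FIFO or LIFO servers, the cascade has a stationary regime in which $\E{U_i}\le u_i$, where
\[
u_i\triangleq\frac{M L(s_i)}{2(1-\delta)^2}+C_\delta\Bigl(\frac{k-i}{s_i}+L(s_{i-1})\Bigr).
\]
Moreover, $u_i\le C_\delta L(s_i)$. With FIFO servers,
\begin{equation}\label{eq:upper}
J\le\frac{1+\delta}{\lambda(1-\delta)}\sum_{i=1}^kh(\bar s_{i-1})\,u_i.
\end{equation}
\end{prop}
\begin{proof}
Put $Y_0=0$, and let $Y_k$ jump by the size of every job and fall at rate $\lambda$. Write $\Delta_i(t)=Y_i(0)-Y_i(-t)$. The work sent to server $i$ during $(-t,0]$, less $\nu_it$, equals $\Delta_i(t)-\Delta_{i-1}(t)-\zeta_it$. The stationary backlog is the supremum of this quantity over $t\ge0$. Hence
\begin{multline*}
U_i\le\sup_{t\ge0}\bigl(\Delta_i(t)-(1-\delta)\zeta_it\bigr)\\
+\sup_{t\ge0}\bigl(-\Delta_{i-1}(t)-\delta\zeta_it\bigr).
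\end{multline*}
For $i<k$, Lemma~\ref{lem:counter} bounds the mean of the first supremum by
\[
\frac{M\ln(s_i/\eps)}{2(1-\delta)s_i}+C_\delta\frac{k-i}{s_i}.
\]
For $i=k$, this supremum is an M/G/1 workload, whose mean is $\lambda M/(2(1-\delta)\zeta_k)\le M/(2(1-\delta)^2\eps)$.

For every $i$, we have $\zeta_i\ge\delta\eps2^{i-k}$ and $4^{k-i}\le s_i/\eps$. By Lemma~\ref{lem:counter}, the second supremum thus has mean at most $C_\delta L(s_{i-1})$. It also follows that $(k-i)/s_i\le L(s_i)$. This proves the backlog bounds.

The suprema remain finite when $\zeta_i$ is halved. The net input over $(-t,0]$ therefore tends to $-\infty$. So each server empties recurrently, and both disciplines have a stationary regime.

A job sent to FIFO server $i$ has $T=(U_i+X)/\nu_i$. With $\bar s=\bar s_{i-1}$, that server contributes to $J$ at most
\[
\frac1{\nu_i}\Bigl(\Phi(\bar s)\,\E{U_i}+\int_0^{\bar s}\varphi(u)y(u)\,du\Bigr).
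\]
As $\varphi$ is nondecreasing and $y$ is nonincreasing, Chebyshev's integral inequality bounds the integral by $\Phi(\bar s)M/\bar s$. The term $M/\bar s\le ML(s_{i-1})$ can be absorbed into $u_i$. Finally, $\nu_i\ge\lambda(1-\delta)s_{i-1}$ gives \eqref{eq:upper}.
\end{proof}

Separation costs only a constant factor.

\begin{lemma}\label{lem:round}
Let $\eps\le1/4$. For any chain $(s_i)$, there is a $\frac12$-separated chain $(s'_j)$ of no greater length such that
\[
\sum_jh(\min(1,4s'_{j-1}))\,L(s'_j)\le16\sum_ih(s_{i-1})\,L(s_i).
\]
\end{lemma}
\begin{proof}
Put $s'_0=1$. For $i\ge1$, let $s'_i$ be the largest number $4^n\eps$, with $n\ge0$ an integer, not exceeding $\max(\eps,s_i/4)$. Then $s'_i\le1/4$, and $L(s'_i)\le16L(s_i)$ by \eqref{eq:L}. Also, $4s'_i\le s_i$ unless $s'_i=\eps$. Keep only the steps with $s'_i<s'_{i-1}$, and compare the sums term by term.
\end{proof}

\section{Optimal FIFO Constellation}
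\label{sec:fifo}

\begin{theorem}\label{thm:general}
Suppose that $\E{X^2}$ and $\E{c(X)}$ are finite. Then
\[
\JF_m\asymp\Psi_m,
\]
uniformly in $m\ge1$ and $0<\eps\le1/2$.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For $\eps\le1/4$, the upper bound follows from Lemma~\ref{lem:round} and Proposition~\ref{prop:upper} with $\delta=1/2$. For $\eps>1/4$, one server has bounded cost, while $\Psi_m\ge h(1)$.
\end{proof}

\subsection{Fixed Number of Servers}

Assume \eqref{eq:power} with $\theta>0$, and fix $m$. Let $\sigma_i=\sum_{j=0}^{i-1}\theta^j$. The weights $w_i=\theta^{m-i}/\sigma_m$, $1\le i\le m$, sum to one. Put $H_1=\E{c(X)}$ and $H_i=H$ for $i\ge2$, and define
\begin{gather*}
B_i=H_i\Bigl(1-\frac{\sigma_i}{\sigma_m}\Bigr)\ell\quad(i<m),\qquad B_m=H_m,\\
\Lambda=\eps^{-1/\sigma_m}\prod_{i=1}^m(B_i/w_i)^{w_i},\\
s^*_0=1,\qquad s^*_i=\frac{B_i\,(s^*_{i-1})^\theta}{w_i\Lambda}.
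\end{gather*}
Then $\Lambda$ is a constant multiple of $\ell(\eps\ell)^{-1/\sigma_m}$. By induction, $s^*_i$ is a constant multiple of $(\eps\ell)^{\sigma_i/\sigma_m}$ for $i<m$.

\begin{theorem}\label{thm:exact}
Under the assumptions of Theorem~\ref{thm:general} and \eqref{eq:power}, for fixed $m$ and $\eps\to0$,
\[
\JF_m\sim\tfrac12M\Lambda.
\]
Every family of systems with at most $m$ FIFO servers and cost $J\sim\JF_m$ eventually has exactly $m$ servers, and their rates satisfy
\[
\nu_i\sim s^*_{i-1},\qquad i=1,\dots,m.
\]
\end{theorem}
\begin{proof}
Since $\theta w_i=w_{i-1}$, any positive numbers $s_0=1,s_1,\dots,s_m$ satisfy
\begin{equation}\label{eq:telescope}
\prod_{i=1}^m\bigl(s_{i-1}^\theta/s_i\bigr)^{w_i}=s_m^{-1/\sigma_m}.
\end{equation}
In particular, $s^*_m=\eps$.

\emph{Upper bound.} For fixed $\delta$ and small $\eps$, the chain $(s^*_i)$ is $\delta$-separated, and $h(s^*_{i-1})L(s^*_i)\sim w_i\Lambda$. The term of $u_i$ with the factor $C_\delta$ is $o(L(s^*_i))$. So \eqref{eq:upper} gives $\limsup\JF_m/\Lambda\le(1+O(\delta))M/2$. Let $\delta\to0$.

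\emph{Exponents of the rates.} Take a sequence $\eps\to0$ and systems with $J=O(\Lambda)$. If there are fewer than $m$ servers, set the missing rates to zero. Along a subsequence, $\ln t_i/\ln\eps$ tends to a limit $x_i\in[0,\infty]$ for each $i$, with $x_0=0$ and $x_m=\infty$.

If $x_i>0$, then \eqref{eq:psi} and \eqref{eq:S} give $S_i\ge b/\max(t_i,\eps)$ eventually. On the other hand, $\nu_j\ge t_{i-1}/m$ for $j\le i$. As $h(s)\asymp s^\theta$ on $(0,1]$, Lemma~\ref{lem:server} gives
$S_i=O(Jt_{i-1}^{-\theta}+t_{i-1}^{-1})$ whenever $t_{i-1}>0$. Consequently,
\[
\min(x_i,1)\le\max(1/\sigma_m+\theta x_{i-1},\,x_{i-1}).
\]
By induction, $x_i\le\sigma_i/\sigma_m$ for $i<m$. A strict inequality would persist at all later indices and give $1<1$ at $i=m$. Hence $x_i=\sigma_i/\sigma_m$ for $i<m$. All $m$ rates are therefore positive, $\nu_i\sim t_{i-1}$, and $\nu_{i+1}=o(\nu_i)$.

\emph{Lower bound.} For $i<m$, take $\eta=2(1+\delta)t_i/M$ in \eqref{eq:S}. Eventually $\psi(\eta)-t_i\ge\delta t_i/2$. Since $\delta$ is arbitrary,
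\[
S_i\ge(1-o(1))\,\frac M2\Bigl(1-\frac{\sigma_i}{\sigma_m}\Bigr)\frac{\ell}{t_i}.
\]
Also $S_m\ge\lambda M/(2\eps)$. Put
\[
D_i=B_it_{i-1}^\theta/t_i\quad(i<m),\qquad D_m=B_mt_{m-1}^\theta/\eps.
\]
Let $h_i=h((1-\delta)\nu_i)$ and $h_{m+1}=0$. Summing Lemma~\ref{lem:server} over the servers gives
\[
J\ge\sum_i(h_i-h_{i+1})S_i-O\Bigl(\sum_it_{i-1}^{\theta-1}\Bigr).
\]
Here $h_{i+1}=o(h_i)$ and $t_{i-1}^{\theta-1}=o(D_i)$. Letting $\delta\to0$ after $\eps\to0$, we obtain
\[
J\ge(1-o(1))\,\frac M2\sum_iD_i.
\]
Let $q_i=D_i/(w_i\Lambda)$. By \eqref{eq:telescope}, $\sum_iw_i\ln q_i=0$, and so
\[
\frac1\Lambda\sum_iD_i=1+\sum_iw_i(q_i-1-\ln q_i)\ge1.
\]
This proves the lower bound. If $J\sim M\Lambda/2$, then every $q_i$ tends to one, and induction gives $t_i\sim s^*_i$ for $i<m$. Every sequence has a subsequence to which the argument applies, so both conclusions hold in general.
\end{proof}

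\subsection{Free Number of Servers}

When $m$ is free, the optimum can be expressed through the undivided server alone. Let $J^*(r)$ be the optimal cost of that server at load $1-r$. Let $m_K$ be the least $m$ with $\JF_m\le K\JF_\infty$.

\begin{theorem}\label{thm:free}
Under the assumptions of Theorem~\ref{thm:general},
\begin{equation}\label{eq:free}
\JF_\infty\asymp J^*(\eps)+\int_\eps^{1/2}J^*(r)\,\frac{dr}{r}.
\end{equation}
If also \eqref{eq:power} holds, then for every sufficiently large fixed $K$, as $\eps\to0$:
\begin{itemize}
\item for $\theta<1$, $\JF_\infty\asymp J^*\asymp\eps^{\theta-1}$ and $m_K\sim\ln\ell/|\ln\theta|$;
\item for $\theta=1$, $\JF_\infty\asymp\ell^2$, $J^*\asymp\ell$ and $m_K=\Theta(\ell)$;
\item for $\theta>1$, $\JF_\infty\asymp\ell$, $J^*\asymp1$ and $m_K\sim\ln\ell/\ln\theta$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Gamma=\int_\eps^1h(u)L(u)\,du/u$. For any chain, the part of this integral over $[s_i,s_{i-1}]$ is at most $2h(s_{i-1})L(s_i)$. Thus $\Psi_m\ge\Gamma/2$ for all $m$.

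Conversely, take the chain formed by $1$ and the points $2^n\eps\le1/2$. Its length is $O(\ell)$. By \eqref{eq:L}, its first term is at most $4h(1)L(1)\le C\Gamma$. The other terms have the form
\[
h(2s)L(s)\le4h(2s)L(4s)\le\frac4{\ln2}\int_{2s}^{4s}h(u)L(u)\frac{du}u,
\]
with disjoint intervals of integration. Hence $\JF_\infty\asymp\Gamma$. With
\[
P(r)\triangleq\int_r^1h(u)\,\frac{du}{u^2},
\]
Fubini's theorem gives $\Gamma=P(\eps)+\int_\eps^1P(r)\,dr/r$. The range $r>1/2$ contributes at most $P(\eps)$. The Appendix shows that $J^*(r)\asymp P(r)$ for $r\le1/2$, which proves \eqref{eq:free}. The stated orders of the costs follow from $h(u)\asymp u^\theta$.

\emph{Servers that are necessary.} Each term of a chain is at least $s_{i-1}^\theta/(Cs_i)$. Applying \eqref{eq:telescope} with the length of the chain in place of $m$, we get
\[
\Psi_m\ge\eps^{-1/\sigma_m}/C.
\]
Suppose that $\JF_m\le K\JF_\infty$. If $\theta>1$, this forces $\ell=O(\sigma_m\ln\ell)$. If $\theta<1$, then $1/\sigma_m\ge(1-\theta)(1+\theta^m)$, which forces $\theta^m\ell=O(1)$. In both cases $m\ge(1-o(1))\ln\ell/|\ln\theta|$.

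If $\theta=1$, take a chain of length at most $m$ and value $O(\ell^2)$. Write $s_i=e^{-z_i}$. Each increment $z_i-z_{i-1}$ is $O(\ln\ell)$. So the last index $n$ with $z_n\le\ell/2$ satisfies $z_n\ge\ell/3$ for small $\eps$. Up to a constant factor, the value is at least
\[
\ell\sum_{i\le n}e^{z_i-z_{i-1}}\ge\frac\ell2\sum_{i\le n}(z_i-z_{i-1})^2\ge\frac{\ell^3}{18n}.
\]
Hence $\ell=O(n)$.

\emph{Servers that suffice.} For $\theta=1$, use the dyadic chain above. For $\theta<1$, write $s_i=\eps e^{x_i}$, so that $x_0=\ell$. Set $x_i=\theta x_{i-1}+\sqrt{x_{i-1}}$ while $x_{i-1}$ exceeds a large constant, and then set $x_i=0$. The last term of this chain is $O(\eps^{\theta-1})$. The others are at most
\[
C\eps^{\theta-1}(1+x_{i-1})\,e^{-\sqrt{x_{i-1}}}.
\]
For $\theta>1$, write $s_i=e^{-z_i}$. Let $z_1$ be a large constant, and set $z_i=\min(\ell,\theta z_{i-1}-\sqrt{z_{i-1}})$ until $\ell$ is reached. The first term is $O(\ell)$, and the others are at most $C\ell e^{-\sqrt{z_{i-1}}}$.

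Both sequences change geometrically, with ratio close to $\theta$ at large values. The chains thus have values $O(\eps^{\theta-1})$ and $O(\ell)$, respectively, and length $(1+o(1))\ln\ell/|\ln\theta|$.
\end{proof}

For the sojourn time, $\theta=1/(\alpha-1)<1$. Hence, for every power tail of index $\alpha>2$, a constellation of $O(\ln\ell)$ FIFO servers is within a constant factor of the optimal preemptive single server.

\section{Preemptive LIFO}
\label{sec:lifo}

We now turn to the discipline for which the question was first raised, and take $c(x)=1/x$. With Poisson input, a LIFO queue has a product-form stationary law \cite{kelly}. A dispatcher can only withhold jobs from a server, so the product form survives as an inequality.

\begin{lemma}\label{lem:stack}
Consider a LIFO server of rate $\nu$ that receives only ranks up to $\bar s$, and let $N$ be its number of jobs. Give a job with rank $u$ and remaining size $r$ a weight $\omega(u,r)\ge0$. Let $\Pi$ be the product of the weights of the jobs present. If
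\[
q\triangleq\frac\lambda\nu\int_0^{\bar s}\frac1{y(u)}\int_0^{y(u)}\omega(u,r)\,dr\,du\le\frac12,
\]
then $\E{\Pi}\le2\,\PP{N=0}$.
\end{lemma}
\begin{proof}
Whenever $N=n+1$, the job in service found $n$ jobs on arrival, and these have not been served since. The integral of $\Pi$ over its service equals the value of $\Pi$ that it found, multiplied by $\nu^{-1}\int_0^{y(u)}\omega(u,r)\,dr$. Count all arrivals of rank up to $\bar s$, whether or not they are sent to this server. Little's formula then gives
\[
\E{\Pi;N=n+1}\le q\,\E{\Pi;N=n}.
\]
Since $\Pi=1$ when $N=0$, summing over $n$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:lifo}
Consider the mean slowdown. Suppose that $\E{X^2}<\infty$ and $X\ge x_{\min}>0$. Then, for all $m$ and $\eps\le1/2$,
\begin{equation}\label{eq:lifo}
\max\Bigl(J^*,\frac1{2M}\ln\frac1{2\eps}\Bigr)\le\JL_m\le C\Psi_m.
\end{equation}
Suppose also that $X$ has a power tail of index $\alpha>2$, with $\alpha\ne3$. Then
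\[
\JL_\infty\asymp\JF_\infty\asymp
\begin{cases}\ell,&\alpha<3,\\ \eps^{-(\alpha-3)/(\alpha-1)},&\alpha>3.\end{cases}
\]
For every sufficiently large fixed $K$, the least $m$ with $\JL_m\le K\JL_\infty$ is then $\Theta(\ln\ell)$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Let $N_j$ be the number of jobs at server $j$, and let $G_j$ be the sum of their reciprocal original sizes. By Little's formula, $\lambda J=\sum_j\E{G_j}$.

\emph{Upper bound.} If $\eps>1/4$, one server has $J=1/\eps<4$. Otherwise, use the cascade with $\delta=1/2$ on the chain $(s'_i)$ of Lemma~\ref{lem:round}. Server $i$ receives ranks up to $\bar s=\bar s'_{i-1}$, and $\lambda\bar s/\nu_i\le3$. Its jobs have size at least $y_i$, where $y_1=x_{\min}$ and $y_i=y(\bar s)$ for $i\ge2$.

The weight $\omega(u,r)=\exp(1-6er/y_i)$ gives $q\le1/2$. Lemma~\ref{lem:stack} and $e^z\ge1+z$ yield
\[
\E{N_i}\le1+6e\,\E{U_i}/y_i.
\]
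As $y_i\le M/\bar s\le ML(s'_i)$, Proposition~\ref{prop:upper} gives
\[
\E{G_i}\le\E{N_i}/y_i\le CL(s'_i)/y_i^2.
\]
We have $y_1^{-2}\le Ch(1)$. For $i\ge2$, we have $y_i^{-2}=\varphi(\bar s)\le2h(2\bar s)\le2h(4s'_{i-1})$. Lemma~\ref{lem:round} now gives $\JL_m\le C\Psi_m$.

\emph{Lower bound.} Take any system with $J<\infty$, and put $p_j=\PP{N_j=0}$. Use the weight $\omega(u,r)=e^{1-\beta/y(u)}$ with $\bar s=1$. If
\begin{equation}\label{eq:beta}
\int_0^1e^{1-\beta/y(u)}\,du\le\nu_j/2,
\end{equation}
then Lemma~\ref{lem:stack} and Jensen's inequality give
\begin{equation}\label{eq:stack}
\beta\,\E{G_j}\ge\E{N_j}-\ln(2p_j).
\end{equation}
Since $e^{1-z}\le1/z$, the choice $\beta=2M/\nu_j$ satisfies \eqref{eq:beta}. As $\sum_j\nu_jp_j=\eps$, concavity of the logarithm gives
\[
2MJ\ge-\sum_j\nu_j\ln(2p_j)\ge-\ln(2\eps).
\]
This proves \eqref{eq:lifo}. Together with Theorems~\ref{thm:general} and~\ref{thm:free}, it gives the order of $\JL_\infty$, and shows that $O(\ln\ell)$ servers suffice.

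\emph{Servers that are necessary.} Put $\gamma=1/(\alpha-1)<1$, so that $y(u)\le Cu^{-\gamma}$. The integral in \eqref{eq:beta} is then at most $C\beta^{-1/\gamma}$, and we may take $\beta=C\nu_j^{-\gamma}$. Sum \eqref{eq:stack} over $j\le i$. Using $\nu_j\ge t_{i-1}/m$ and $J\ge1$, we get
\begin{equation}\label{eq:count}
\E{N_1+\dots+N_i}\le CmJ\,t_{i-1}^{-\gamma}.
\end{equation}

Let $k\le m$ be the first index with $t_k\le\eps$, and put $s_i=\max(t_i,\eps)$ for $i\le k$. Let $Z$ be the remaining work of the jobs of rank above $s_i$ at the first $i$ servers. It falls at a rate $1-I'$, where
\[
\E{I'}\le\eps+t_i+\lambda s_i\le3s_i.
\]
The three terms account for idleness, the other servers, and the service of larger jobs. If $s_i\le b$, Lemma~\ref{lem:exp} with $s=0$, $v=\infty$ and $\eta=s_i/b$ gives $\E{Z}\ge b/s_i$. Each job counted in $Z$ has size at most $Cs_i^{-\gamma}$. So \eqref{eq:count} implies
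\[
s_i^{\gamma-1}\le CmJ\,s_{i-1}^{-\gamma}.
\]
After enlarging $C$, this also holds when $s_i>b$. Put $\vartheta=\gamma/(1-\gamma)=1/(\alpha-2)$. Taking logarithms and iterating from $s_0=1$ to $s_k=\eps$ gives
\[
\ln(CmJ)\ge\frac{(1-\gamma)\,\ell}{1+\vartheta+\dots+\vartheta^{m-1}}.
\]
If $\alpha<3$ and $J=O(\ell)$, this forces $\ell=O(\vartheta^m\ln(m\ell))$. If $\alpha>3$, the right side is at least $(1+\vartheta^m)\,\ell\,(\alpha-3)/(\alpha-1)$. A cost of the optimal order then forces $\vartheta^m\ell=O(1+\ln m)$. In both cases, $m\ge(1-o(1))\ln\ell/|\ln\vartheta|$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Pareto Sizes}

Let $\PP{X>x}=(2/(3x))^3$ for $x\ge2/3$, and consider the slowdown. Then $M=4/3$ and $h(s)=9s/8$. One FIFO server has $J\sim3/(4\eps)$. For two servers, Theorem~\ref{thm:exact} gives
\[
\JF_2\sim\frac32\sqrt{\frac{\ell}{2\eps}},\qquad\nu_2\sim\sqrt{\frac{\eps\ell}{2}}.
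\]
Thus, moving a vanishing share of the capacity to a second server halves the exponent. With $m$ servers, the optimum has order $\eps^{-1/m}\ell^{1-1/m}$.

\subsection{Light Tails}

For light tails, two FIFO servers match the optimal preemptive server even in the leading constant.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:general}, suppose that $z\mapsto\varphi(e^{-z})$ is regularly varying at infinity. Then, as $\eps\to0$,
\[
\JF_2\sim J^*\sim\frac{M\varphi(\eps)}{2\eps}.
\]
\end{corollary}
\begin{proof}
Let $-r$ be the index of variation, and fix $0<p<1$. Then $\varphi(\eps)=\eps^{o(1)}$, $\varphi(2\eps^p)\sim p^{-r}\varphi(\eps)$ and $\varphi(\eps^{1/p})\sim p^r\varphi(\eps)$. For the chain $1,\eps^p,\eps$, the bound \eqref{eq:upper} gives
\[
\JF_2\le O(\eps^{-p}\ell)+(1+O(\delta)+o(1))\frac{M\varphi(2\eps^p)}{2\eps}.
\]
On the other hand, \eqref{eq:Ws} in the Appendix with $s=\eps^{1/p}$ gives
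\[
J^*\ge(1-o(1))\,\frac{M\varphi(\eps^{1/p})}{2\eps}.
\]
Use $J^*\le\JF_2$, and let $\delta\to0$ and $p\to1$.
\end{proof}

For the slowdown and the sojourn time, the condition holds for bounded, gamma and Weibull sizes, provided that $\E{c(X)}<\infty$. This includes both distributions simulated in \cite{hap}.

\subsection{Infinite Variance}
\label{sec:infinite}

The logarithmic optimum extends to heavier tails if the cascade is allowed to be infinite.

\begin{prop}
Let $X$ have a power tail of index $1<\alpha\le2$, and let $\E{1/X}<\infty$. Over constellations of countably many FIFO servers, the optimal mean slowdown is $\Theta(\ell)$ as $\eps\to0$.
\end{prop}
\begin{proof}
Neither \eqref{eq:psi} nor Lemmas~\ref{lem:exp} and~\ref{lem:horizon} use the finiteness of $M$ or $m$. Take $s=\kappa=b$ in Lemma~\ref{lem:horizon}. Then \eqref{eq:Ja} and Jensen's inequality give $J\ge2L(b)\Phi(b/2)$, which has order $\ell$.

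For the upper bound, use the cascade with no last server. Take $\delta=1/2$, $s_i=4^{-i}$ and $\zeta_i=2^{-i}\eps$. The rates sum to one, and every job is assigned. The construction in Lemma~\ref{lem:counter} applies to countably many counters in the product topology.

Put $\gamma=1/(\alpha-1)\ge1$. Counter $i$ admits $V=Ci\,s_i^{1-\gamma}$. The decomposition of $U_i$ in the proof of Proposition~\ref{prop:upper} then gives $\E{U_i}\le Ci\,s_i^{-\gamma}\ell$. Server $i$ contributes to the slowdown at most
\[
\frac{\Phi(\bar s_{i-1})\,\E{U_i}+\PP{R\le\bar s_{i-1}}}{\nu_i}\le Ci\,s_i^\gamma\,\ell,
\]
because $\Phi(s)\le Cs^{1+2\gamma}$ and $\PP{R\le s}\le Cs^{1+\gamma}$. The sum over $i$ is $O(\ell)$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For FIFO servers and sizes with finite $\E{X^2}$ and $\E{1/X}$, the capacity budget problem of \cite{hap} reduces, up to distribution-dependent constants, to a minimization over chains. For power tails of index $\alpha>2$ and a fixed number of servers, we also found the optimal rates and cost to leading order. The choice of rates matters more than the choice of policy in this regime. With fixed rates, no policy escapes the order $1/\eps$. With well chosen rates, a few counters lower the exponent, and with enough servers they come within a logarithmic factor of optimal preemptive scheduling.

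Several cases remain open. For LIFO, we have not determined the exponent for a fixed number of servers, and at $\alpha=3$ our bounds only place $\JL_\infty$ between the orders $\ell$ and $\ell^2$. For infinite variance, we have treated only countable FIFO constellations. Finally, the results do not locate the moderate loads at which one more server begins to pay off.

\appendix[Cost of the Undivided Server]

The following estimate uses the known method of writing the holding cost as an integral of workloads; see, e.g., \cite{wine}.

\begin{lemma}
If $\E{X^2}$ and $\E{c(X)}$ are finite, then $J^*(\eps)\asymp P(\eps)$ for $0<\eps\le1/2$.
\end{lemma}
\begin{proof}
Under any schedule, let $W_s$ be the remaining work of the jobs of rank above $s$. It is at least the workload of an M/G/1 queue fed by these jobs alone, and each unit of it costs at least $\varphi(s)$. Hence
\begin{equation}\label{eq:Ws}
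\lambda J\ge\varphi(s)\,\E{W_s},\qquad
\E{W_s}\ge\frac{\lambda\int_s^1y(u)\,du}{2(\eps+\lambda s)}.
\end{equation}
The last fraction is at least $1/(C(\eps+s))$ for $s\le3/4$. More generally, the holding cost rate is at least $\int W_s\,d\varphi(s)$, where the measure $d\varphi$ has mass $\varphi(0+)$ at zero. By Fubini's theorem and $\varphi\ge h$,
\[
CJ^*\ge\int_{[0,3/4]}\frac{d\varphi(s)}{\eps+s}\ge\int_0^{3/4}\frac{\varphi(u)\,du}{(\eps+u)^2}\ge\frac14\int_\eps^{3/4}\frac{h(u)}{u^2}\,du.
\]
As $\eps\le1/2$, the last integral is at least $P(\eps)/C$.

For the upper bound, give non-preemptive priority to higher ranks. A job of rank $u$ then waits $\lambda M/(2(\eps+\lambda u)^2)$ on average \cite{phipps}. Integration by parts gives
\begin{align*}
J^*&\le C+C\int_0^1\frac{\varphi(u)\,du}{(\eps+u)^2}\le C+C\int_0^1\frac{u\,h(u)\,du}{(\eps+u)^3}\\
&\le C\bigl(1+h(\eps)/\eps+P(\eps)\bigr).
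\end{align*}
Finally, $P(\eps)\ge P(1/2)>0$, and $P(\eps)\ge\int_\eps^{2\eps}h(u)\,u^{-2}\,du\ge h(\eps)/(2\eps)$.
\end{proof}

\end{document}
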